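\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Pens}{\mathscr{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\diam}{\mathfrak{d}}
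\newcommand{\dirac}{\boldsymbol{\delta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Stability of the Iterative Proportional Fitting Procedure,\\ Uniformly in Time and in the Regularisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the iterates of the Iterative Proportional Fitting Procedure, or Sinkhorn's algorithm, have a modulus of continuity in the marginals that depends neither on the number $n$ of iterations nor on the regularisation parameter $\eps$. This holds for the quadratic cost and other twisted costs on compact sets, when the unperturbed marginals have bounded densities. If their balls have polynomial mass, the modulus is H\"older and gives a sample complexity that is uniform in $n$ and $\eps$. The main step is an estimate for arbitrary Lipschitz costs: moving the marginals by a distance $\delta$ changes the $n$-th potentials by $O(\delta+\sqrt{\delta n\eps})$, up to logarithms of the masses of balls. The square root is optimal. As a corollary, the potentials are stable uniformly in $n$ and $\eps$ exactly when the Kantorovich potentials are unique.
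\end{abstract}

\section{Introduction}

Given probability measures $\pi_0,\pi_1$, a cost $c$ and $\eps>0$, entropy-regularised Optimal Transport (OT) looks for the coupling of $\pi_0$ and $\pi_1$ that minimises
\[
\int c\,\rmd\PP+\eps\KL(\PP\,|\,\pi_0\otimes\pi_1).
\]
The minimiser, the static Schr\"odinger bridge, is computed by the Iterative Proportional Fitting Procedure (IPFP), see \cite{cuturi,peyre}. In practice the marginals are replaced by samples or grids $\hat\pi_0,\hat\pi_1$, the parameter $\eps$ is small, and the procedure is stopped after finitely many steps. The output is an iterate $\hat\PP^n_\eps$. One would like to know that it is close to the iterate $\PP^n_\eps$ for the exact marginals, however $n$ and $\eps$ were chosen.

Deligiannidis, De Bortoli and Doucet \cite{ddd} settled the dependence on $n$. For a Lipschitz cost on compact spaces they proved that
\[
\sup_n\W_1(\PP^n_\eps,\hat\PP^n_\eps)\le C_\eps\{\W_1(\pi_0,\hat\pi_0)+\W_1(\pi_1,\hat\pi_1)\},
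\]
with $C_\eps$ of order $\eps^{-1}\e^{17\|c\|_\infty/\eps}$ for small $\eps$. They pointed out that a Lipschitz constant has to diverge as $\eps\to0$, since unregularised OT is only H\"older stable. This leaves the question whether the whole trajectory of IPFP is H\"older stable with a constant that does not diverge.

Much is now known about the end point of the trajectory. For H\"older stability of unregularised OT we refer to \cite{lin,dm,ford,ww}. For the Schr\"odinger bridge and its potentials, quantitative results include \cite{en,ccl,dnp,ccgt,belomestny}, several of them with constants polynomial in $1/\eps$. These results use optimality for the prescribed marginals, which an iterate does not have. The trajectory itself has been described for small $\eps$ in two opposite regimes. Berman \cite{berman} and Deb, Kim, Pal and Schiebinger \cite{dkps} treat smooth positive densities, which in \cite{berman} may be discretised finely enough in terms of $\eps$. Wang \cite{wang} treats a fixed finite problem as $\eps\to0$.

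The difficulty is the following. Moving the marginals by a distance $\delta$ adds an error of order $\delta$ to the potentials at each step. The procedure needs of the order of $1/\eps$ steps even in favourable cases \cite{cdv,ccgt}. Adding up the errors gives $\delta/\eps$, which says nothing when $\eps\le\delta$.

We show that the errors cancel: after $n$ steps they amount to about $\delta+\sqrt{\delta n\eps}$ rather than $n\delta$. This needs no smoothness, convexity or absolute continuity. We deduce that the iterates are stable uniformly in both $n$ and $\eps$. For example, take the quadratic cost and two densities bounded above and below on convex bodies of $\R^d$. Then all $\hat\pi_0,\hat\pi_1$ within $\W_\infty$-distance $\delta\le1/2$ of them satisfy
\[
\sup_{\eps>0}\ \sup_{n\ge1}\ \W_1(\PP^n_\eps,\hat\PP^n_\eps)\le C\delta^{1/4}\log^{3/2}(1/\delta).
\]
For $\W_1$-perturbations inside the two bodies, as in \cite{ddd}, a H\"older bound holds with an exponent of order $1/d$, and this order is the right one. We know of no earlier stability estimate for the iterates that is uniform in $\eps$.

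\section{Notation}

For a compact metric space $(\Z,\dist)$, $\Pens(\Z)$ is the set of Borel probability measures, $\diam_\Z$ the diameter and $\bar B(z,\rho)$ a closed ball. Products carry the sum of the metrics, and $\W_p$ is the $p$-Wasserstein distance. The marginals of a measure $\PP$ on a product are $\PP_0$ and $\PP_1$. We write $\pi(f)=\int f\,\rmd\pi$, $\pi(\cdot\,|\,\mathsf A)$ for $\pi$ conditioned on $\mathsf A$, and $\dirac_z$ for a Dirac mass. The inner product and norm of $\mathrm L^2(\pi)$ are $\langle\cdot,\cdot\rangle_\pi$ and $\|\cdot\|_\pi$. We set $\osc f=\sup f-\inf f$ and $\|\pi-\pi'\|_\TV=|\pi-\pi'|(\Z)$, so that
\[
|\pi(f)-\pi'(f)|\le\tfrac12\osc(f)\,\|\pi-\pi'\|_\TV .
\]
The letters $C$ and $c_0$ denote positive constants that may change from line to line. In Sections \ref{sec:elem}--\ref{sec:sqrt} they are universal.

\section{Main results}

Let $\X,\Y$ be compact metric spaces, let $c:\X\times\Y\to\R$ be $L$-Lipschitz, and put $M=\osc c$. For $\pi_0\in\Pens(\X)$, $\pi_1\in\Pens(\Y)$ and $\eps>0$, the IPFP potentials are given by $\psi_0=0$ and
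\begin{equation}\label{eq:ipfp}
\begin{aligned}
\varphi_{n+1}(x)&=-\eps\log\int\e^{(\psi_n(y)-c(x,y))/\eps}\,\rmd\pi_1(y),\\
\psi_{n+1}(y)&=-\eps\log\int\e^{(\varphi_{n+1}(x)-c(x,y))/\eps}\,\rmd\pi_0(x).
\end{aligned}
\end{equation}
The IPFP iterates are the probability measures
\[
\PP_\eps^{2n+1}=\e^{(\varphi_{n+1}+\psi_n-c)/\eps}\,\pi_0\otimes\pi_1,\qquad
\PP_\eps^{2n+2}=\e^{(\varphi_{n+1}+\psi_{n+1}-c)/\eps}\,\pi_0\otimes\pi_1 .
\]
Odd iterates have first marginal $\pi_0$, and even iterates have second marginal $\pi_1$. Hats denote the same objects for another pair $(\hat\pi_0,\hat\pi_1)$. We allow a perturbation both to move mass and to reweight it.

\begin{definition}\label{def:pert}
Let $\delta,\eta\ge0$ and $\pi,\hat\pi\in\Pens(\Z)$. We call $\hat\pi$ a \emph{$(\delta,\eta)$-perturbation} of $\pi$ if there are probability measures $\mu,\hat\mu$ on $\{(z,\hat z):\dist(z,\hat z)\le\delta\}$ with
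\[
\mu_0=\pi,\qquad\hat\mu_1=\hat\pi,\qquad\e^{-\eta}\mu\le\hat\mu\le\e^\eta\mu .
\]
\end{definition}

For $\eta=0$ this means $\W_\infty(\pi,\hat\pi)\le\delta$. The unperturbed marginals enter our bounds through
\[
H(\rho)=1+\max_{i\in\{0,1\}}\ \sup_{z\in\supp\pi_i}\ \log\frac1{\pi_i(\bar B(z,\rho))},\qquad\rho>0,
\]
which is always finite by compactness. For the couplings we use a condition of the kind that makes the unregularised plan unique.

\medskip
\noindent\textbf{A0.} \emph{We have $\X\subset\R^d$, and $c$ extends to $\R^d\times\Y$ with $c$ and $\nabla_xc$ continuous. For some $\Lambda>0$, the measure $\pi_0$ has a Lebesgue density bounded by $\Lambda$, each $\nabla_xc(\cdot,y)$ is $\Lambda$-Lipschitz, and}
\[
\dist(y,y')\le\Lambda\,|\nabla_xc(x,y)-\nabla_xc(x,y')|,\qquad x\in\X,\ y,y'\in\Y .
\]

We write \textbf{A1} for the same condition with the two variables exchanged. For the quadratic cost, \textbf{A0} only asks that $\pi_0$ has a bounded density. Our main result is the following.

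\begin{theorem}\label{thm:main}
Assume \textbf{A0}. There is a constant $C$, depending only on $\X,\Y,c,\Lambda$, with the following property. If $\hat\pi_i$ is a $(\delta,\eta)$-perturbation of $\pi_i$ for $i\in\{0,1\}$, then for all $\eps>0$, all odd $n$ and all $\rho>0$ with $\rho\ge\delta$,
\[
\W_1(\PP^n_\eps,\hat\PP^n_\eps)\le C\big\{\rho+H(\rho)^3\sqrt\delta+\eta\big\}^{1/2}.
\]
If \textbf{A1} is assumed instead, the same holds for all even $n\ge2$.
\end{theorem}

The infimum over $\rho$ of the right-hand side tends to $0$ with $(\delta,\eta)$. It is explicit when balls have polynomial mass.

\begin{corollary}\label{cor:rates}
Assume \textbf{A0} and \textbf{A1}, and that $\pi_i(\bar B(z,\rho))\ge\alpha\rho^k$ for some $\alpha,k>0$ and all $z\in\supp\pi_i$, $\rho\le1$, $i\in\{0,1\}$. Put
\[
\mathbf D=\sup_{\eps>0}\ \sup_{n\ge1}\ \W_1(\PP^n_\eps,\hat\PP^n_\eps).
\]
The following hold with $C$ depending only on $\X,\Y,c,\Lambda,\alpha,k$.
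\begin{enumerate}
\item[(a)] If $\max_i\W_\infty(\pi_i,\hat\pi_i)\le\delta\le1/2$, then $\mathbf D\le C\delta^{1/4}\log^{3/2}(1/\delta)$.
\item[(b)] If $\supp\hat\pi_i\subset\supp\pi_i$ and $\max_i\W_1(\pi_i,\hat\pi_i)\le w\le1/2$, then $\mathbf D\le Cw^{1/(4k+6)}\log^{3/2}(1/w)$.
\item[(c)] If $\hat\pi_i$ is the empirical measure of $N\ge2$ independent samples from $\pi_i$, then $\mathbf D\le CN^{-1/(4k+4)}\log^{3/2}N$ with probability at least $1-1/N$.
\end{enumerate}
Without \textbf{A1}, the same bounds hold for the supremum over odd $n$.
\end{corollary}

Theorem \ref{thm:main} follows from an estimate on the potentials, which holds for every Lipschitz cost and all marginals.

\begin{theorem}\label{thm:pot}
There is a universal constant $C$ with the following property. If $\hat\pi_i$ is a $(\delta,\eta)$-perturbation of $\pi_i$ for $i\in\{0,1\}$, then for all $\eps>0$, $n\ge1$ and $\rho>0$ with $\rho\ge\delta$,
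\[
\max\{\|\varphi_n-\hat\varphi_n\|_\infty,\|\psi_n-\hat\psi_n\|_\infty\}\le C\big\{L\rho+H(\rho)^3\sqrt{L\delta\,n\eps}+\eta\,n\eps\big\}.
\]
\end{theorem}

The square root cannot be improved.

\begin{proposition}\label{prop:lower}
Let $\delta>0$, let $N\ge2$ be an integer and put $\ell=N\delta$. Take $\X=\Y=[0,2\ell]$ and $c(x,y)=|x-y|$. Let $\pi_0=\pi_1=\hat\pi_0$ be uniform on $[0,\ell]$, so that $H(\delta)=1+\log N$, and let $\hat\pi_1$ be uniform on $[\delta,\ell+\delta]$. If $\eps\le\delta/(4\log(4N))$ and $n=1+\lceil8N^2\delta/\eps\rceil$, then
\[
\|\varphi_n-\hat\varphi_n\|_\infty\ge N\delta/8\ge\sqrt{\delta n\eps}/24 .
\]
\end{proposition}

Theorem \ref{thm:pot} also shows that, for the potentials, the only obstruction to uniform stability comes from the unregularised problem. A \emph{Kantorovich pair} is a maximiser of $\pi_0(\varphi)+\pi_1(\psi)$ among continuous functions on $\supp\pi_0$ and $\supp\pi_1$ with $\varphi(x)+\psi(y)\le c(x,y)$.

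\begin{corollary}\label{cor:iff}
Let $\Theta(\delta,\eta)$ be the supremum of the oscillation of $\varphi_n-\hat\varphi_n$ on $\supp\pi_0$, over all $\eps>0$, $n\ge1$ and all $(\delta,\eta)$-perturbations of $\pi_0$ and $\pi_1$. Then $\Theta(\delta,\eta)\to0$ as $(\delta,\eta)\to0$ if and only if the Kantorovich pair is unique up to additive constants.
\end{corollary}

\begin{remark}
The form of Corollary \ref{cor:rates}(b) is forced by the first iterate. Take the quadratic cost, $\pi_0$ uniform on $\X=[-1,0]^d$, and $\Y=[0,1]^d$. As $\eps\to0$, $\PP^1_\eps$ sends $x$ to the nearest point of $\supp\pi_1$.

If $\pi_1$ is uniform on $[1/2,1]^d$ and $\hat\pi_1=(1-\gamma)\pi_1+\gamma\dirac_0$, then $\mathbf D\ge1/2$ for every $\gamma\in(0,1)$. So some condition on the supports is needed. If $\pi_1$ is uniform on $\Y$ and $\hat\pi_1$ moves the mass of $[0,\gamma)^d$ to $(\gamma,\dots,\gamma)$, then $\mathbf D\ge\gamma$ while $\W_1(\pi_1,\hat\pi_1)\le\sqrt d\,\gamma^{d+1}$. So for $k=d$ no exponent above $1/(k+1)$ is possible. We do not claim that the exponents in Corollary \ref{cor:rates}, or the power of $H$ in Theorem \ref{thm:pot}, are optimal.
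\end{remark}

\section{Proof}

Section \ref{sec:elem} collects elementary facts and states a version of Theorem \ref{thm:pot} for matrices, in which the cost is perturbed and the marginals are fixed. To prove it we join the two costs by a path and differentiate along the path. The derivative of the potential is then an additive functional of a time-inhomogeneous Markov chain, and we show that it is of diffusive size.

There are two obstacles. First, the straight path only leads to $\delta\sqrt n$, which is too large when $\eps\ll\delta$. In Section \ref{sec:random} we use a path of \emph{random} costs, which replaces $\delta$ by $\sqrt{\delta\eps}$. Second, each step of the chain is reversible for a different measure. In Section \ref{sec:delay} we replace IPFP by a nearby delay equation, whose time derivative is a martingale along the chain and controls these changes of measure. Section \ref{sec:sqrt} concludes the proof of Theorem \ref{thm:pot}. In Section \ref{sec:couplings} we pass to the couplings, where the growth in $n\eps$ is offset by the decay of the marginal error. The remaining statements are proved in Section \ref{sec:rest}.

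\subsection{Elementary properties of the potentials}\label{sec:elem}

The recursion \eqref{eq:ipfp} makes sense for a bounded measurable cost on any two probability spaces. The following facts are immediate from it.
\begin{enumerate}
\item[(P1)] Each half step reverses order, turns the addition of a constant into its subtraction, and is therefore nonexpansive for $\|\cdot\|_\infty$.
\item[(P2)] $|\varphi_n(x)-\varphi_n(x')|\le\sup_y|c(x,y)-c(x',y)|$, and likewise for $\psi_n$. In particular the potentials are $L$-Lipschitz and have oscillation at most $M$.
\item[(P3)] Changing the cost by at most $D$, and each marginal by a factor in $[\e^{-\eta},\e^\eta]$, changes $\varphi_n$ and $\psi_n$ by at most $2n(D+\eps\eta)$.
\end{enumerate}

The next rate is known, see \cite{dgk,gn}. We give a proof in the form we need. Let $e_j=\|\PP_\eps^{j+1}-\PP_\eps^j\|_\TV$ for $j\ge1$. This is also the distance from the unfitted marginal of $\PP^j_\eps$ to its target.

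\begin{lemma}\label{lem:rate}
For all $n\ge1$ we have $e_{2n+1}\le e_{2n}\le2M/(n\eps)$.
\end{lemma}

\begin{proof}
The target for the unfitted marginal of $\PP_\eps^{j+1}$ is the corresponding marginal of $\PP_\eps^j$, so $e_{j+1}\le e_j$. Let $(\varphi^j,\psi^j)$ be the potentials in the density of $\PP_\eps^j$, and $J_j=\pi_0(\varphi^j)+\pi_1(\psi^j)$. By Pinsker's inequality,
\[
J_{j+1}-J_j=\eps\KL(\PP_\eps^{j+1}|\PP_\eps^j)\ge\eps e_j^2/2 .
\]
For $l\ge j$, the $\PP_\eps^j$-integral of $\varphi^l+\psi^l-\varphi^j-\psi^j$ is $-\eps\KL(\PP_\eps^j|\PP_\eps^l)\le0$. By (P2) it differs from $J_l-J_j$ by at most $Me_j$. Hence $s_j=\sum_{i\ge j}e_i^2$ satisfies $s_j\le Ae_j$, where $A=2M/\eps$. If $s_{j+1}>0$, then $1/s_{j+1}-1/s_j\ge e_j^2/s_j^2\ge A^{-2}$. Therefore $ne_{2n}^2\le s_{n+1}\le A^2/n$.
\end{proof}

The core of the paper is the following statement, in which $\eps=1$.

\begin{theorem}\label{thm:finite}
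Let $\X,\Y$ be finite sets with positive probability vectors $\mu,\nu$. Let $c,\hat c$ be costs with $\|c-\hat c\|_\infty\le D$, and let $H\ge1$, $K_0\ge0$. Assume that for each $x\in\X$ there is $\B(x)\subset\X$ with
\[
\mu(\B(x))\ge\e^{-H},\qquad|c(x',y)-c(x,y)|\le K_0\quad\text{for all }x'\in\B(x),\ y\in\Y,
\]
and that for each $y\in\Y$ there is $\B(y)\subset\Y$ with the symmetric property. Let $\psi_n$ and $\hat\psi_n$ be the potentials for $(\mu,\nu,c)$ and $(\mu,\nu,\hat c)$, with $\eps=1$. Then for all $n\ge0$,
\[
\|\psi_{n+1}-\hat\psi_{n+1}\|_\infty\le C\big\{K_0+D+H^3\sqrt{nD}\big\}.
\]
\end{theorem}

Until this theorem is proved we work under its assumptions, with $D>0$, and we put
\[
h=\hat c-c,\qquad c_\sigma=c+\sigma h\quad(0\le\sigma\le1),\qquad K=K_0+2D,\qquad\tau=1+K/H .
\]

\subsection{Random costs and the linearised iteration}\label{sec:random}

For $g\in\R^\Y$ define a function $f_g$ and probability vectors $p_{x,\sigma}$ on $\Y$ by
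\[
f_g(x,\sigma)=-\log\sum_y\e^{g(y)-c_\sigma(x,y)}\nu(y),\qquad p_{x,\sigma}(y)=\e^{f_g(x,\sigma)+g(y)-c_\sigma(x,y)}\nu(y).
\]
We write $\Var_{x,\sigma}$ and $\Cov_{x,\sigma}$ for variance and covariance under $p_{x,\sigma}$. For $\lambda\in\Pens([0,1])$ let
\[
S_\lambda g(y)=-\log\int\e^{f_g(x,\sigma)-c_\sigma(x,y)}\,\rmd\mu(x)\,\rmd\lambda(\sigma).
\]
This is a full IPFP step between $\mu\otimes\lambda$ and $\nu$, so it is nonexpansive. Moreover $\psi_{n+1}=S_{\dirac_0}\psi_n$ and $\hat\psi_{n+1}=S_{\dirac_1}\hat\psi_n$. To each pair $(\lambda,g)$ we attach
\begin{equation}\label{eq:objects}
\begin{gathered}
r=S_\lambda g-g,\qquad m=\int p_{x,\sigma}\,\rmd\mu\,\rmd\lambda=\e^{-r}\nu,\\
Q(y,y')=\frac1{m(y)}\int p_{x,\sigma}(y)p_{x,\sigma}(y')\,\rmd\mu\,\rmd\lambda .
\end{gathered}
\end{equation}
Differentiating $S_\lambda g=g-\log(m/\nu)$ shows that $Q$ is the Jacobian of $S_\lambda$ at $g$. It is a Markov kernel, self-adjoint on $\mathrm L^2(m)$, with $0\le Q\le\mathrm{Id}$ as an operator. Its Dirichlet form is
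\[
\cE(u)=\langle u,u-Qu\rangle_m=\int\Var_{x,\sigma}(u)\,\rmd\mu\,\rmd\lambda .
\]

We first find a starting point near $\psi_1$ at which the increment $r$ is $O(H)$. When all atoms have mass at least $\e^{-H}$, the increments of IPFP itself have this size after the first updates \cite[Lemma 2.5]{wang}. Here atoms can be arbitrarily small, so we use the resolvent of $\mathrm{Id}-S_\lambda$, as in the theory of nonlinear semigroups \cite{cl}.

\begin{lemma}\label{lem:start}
The equation $(1+\tau)g=\psi_1+\tau S_\lambda g$ has a unique solution $g_\lambda$, and
\[
\|S_\lambda g_\lambda-g_\lambda\|_\infty\le5H,\qquad\|g_\lambda-\psi_1\|_\infty\le5\tau H .
\]
\end{lemma}

\begin{proof}
Existence and uniqueness follow from the contraction principle. Write $g=g_\lambda$. Then
\[
r=(g-\psi_1)/\tau=(S_\lambda g-\psi_1)/(1+\tau),
\]
so it suffices to bound $r$. We use the following observation three times. If $\e^F$ has integral at most $1$, and $F\ge F(z)-A$ on a set of mass at least $\e^{-H}$, then $F(z)\le H+A$.

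By (P2), $|r-r(y)|\le2K/\tau\le2H$ on $\B(y)$. Since $\nu(\e^{-r})=1$, we get $r\ge-3H$.

For the upper bound, Jensen's inequality gives
\[
p_{x,\sigma}(\e^r)\ge p_{x,\sigma}(\e^{-\tau r})^{-1/\tau}=\exp\{(f_{\psi_1}-f_g)(x,\sigma)/\tau\}.
\]
The left-hand side has $\mu\otimes\lambda$-integral $m(\e^r)=1$. On $\B(x)\times[0,1]$ the exponent differs from its value at $(x,\sigma)$ by at most $2K/\tau\le 2H$. Hence $f_{\psi_1}-f_g\le3\tau H$, and by (P1) and (P3),
\[
S_\lambda g\le S_\lambda\psi_1+3\tau H\le\psi_2+2D+3\tau H .
\]
Finally $\mu(\e^{\varphi_1-\varphi_2})=1$, so $\varphi_1-\varphi_2\le H+2K_0$, and therefore $\psi_2\le\psi_1+H+2K_0$. Since $H+2K\le2\tau H$, we obtain $S_\lambda g-\psi_1\le5\tau H$. Thus $r\le5H$.
\end{proof}

We now join $\dirac_0$ to $\dirac_1$ by paths $(\lambda_s)_{s\in[0,1]}$, and define two parameters $\beta,\theta_0$ for each $s\in(0,1)$.
\begin{itemize}
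\item If $D\le1$, we take $\lambda_s=\dirac_s$, and set $\beta=D$, $\theta_0=1/(4D)$.
\item If $D>1$, let $\bar\lambda=(\dirac_0+\dirac_1+\mathrm{Leb})/3$. We take the two paths $\lambda_s=(1-s)\dirac_\iota+s\bar\lambda$, $\iota\in\{0,1\}$, and set $\beta=\sqrt{D/s}$, $\theta_0=s/(84D)$.
\end{itemize}
To the objects \eqref{eq:objects} for $(\lambda_s,g)$ we add the derivative at fixed $g$,
\[
b=\partial_sS_{\lambda_s}g=-\partial_sm/m .
\]

\begin{lemma}\label{lem:source}
For all $g,u\in\R^\Y$, $s\in(0,1)$ and $|\theta|\le\theta_0$,
\[
\|\e^{\theta b}u\|_m^2\le(1+C\theta^2\beta^2)\|u\|_m^2+\tfrac12\cE(u).
\]
\end{lemma}

\begin{proof}
We use the identity $\partial_\sigma p_{x,\sigma}(u)=-\Cov_{x,\sigma}(h,u)$, and $\e^z\le1+z+z^2$ for $|z|\le1$.

Let $D\le1$. Then $|b|\le2D$. Writing $u^2-p_{x,s}(u)^2$ as a product and using Cauchy--Schwarz,
\[
|\langle b,u^2\rangle_m|=\Big|\int\Cov_{x,s}(h,u^2)\,\rmd\mu\Big|\le4D\,\cE(u)^{1/2}\|u\|_m .
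\]
Thus $\|\e^{\theta b}u\|_m^2\le(1+16\theta^2D^2)\|u\|_m^2+8|\theta|D\,\cE(u)^{1/2}\|u\|_m$, and Young's inequality gives the claim.

Let $D>1$. Write $m^\iota$ and $\bar m$ for the measure $m$ attached to $(\dirac_\iota,g)$ and to $(\bar\lambda,g)$. Since $\lambda_s\ge\dirac_\iota/3$ and $\lambda_s\ge s\bar\lambda$,
\begin{equation}\label{eq:b}
b=(m^\iota-\bar m)/m,\qquad m^\iota/m\le3,\qquad\bar m/m\le1/s .
\end{equation}
The reason for randomising the cost is that the variance of $h$ is an exact derivative:
\[
\int_0^1\Var_{x,\sigma}(h)\,\rmd\sigma=p_{x,0}(h)-p_{x,1}(h)\le2D,
\]
whereas the pointwise bound is $D^2$. Let $\Gamma(x)=\int\Var_{x,\sigma}(u)\,\rmd\bar\lambda(\sigma)$ and $u_x=p_{x,\iota}(u)$. By Cauchy--Schwarz, for every $\sigma$,
\[
(p_{x,\sigma}(u)-u_x)^2\le\int_0^1\Var_{x,\sigma'}(h)\,\rmd\sigma'\int_0^1\Var_{x,\sigma'}(u)\,\rmd\sigma'\le6D\,\Gamma(x).
\]
It follows that $p_{x,\iota}((u-u_x)^2)$ and $\int p_{x,\sigma}((u-u_x)^2)\,\rmd\bar\lambda$ both lie in $[0,7D\Gamma(x)]$. Expanding $u^2$ around $u_x$ gives
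\[
\Big|p_{x,\iota}(u^2)-\int p_{x,\sigma}(u^2)\,\rmd\bar\lambda\Big|\le2|u_x|\sqrt{6D\Gamma(x)}+7D\Gamma(x).
\]
We have $\int u_x^2\,\rmd\mu\le3\|u\|_m^2$ and $\mu(\Gamma)\le\cE(u)/s$. Hence
\begin{equation}\label{eq:form}
|\langle b,u^2\rangle_m|\le9\beta\,\cE(u)^{1/2}\|u\|_m+7\beta^2\cE(u).
\end{equation}
By \eqref{eq:b}, $b^2\le(3/s)|b|\le(3/s)(6-b)$. So $\e^{2\theta b}\le1+72\theta^2/s+\theta'b$, where $\theta'=2\theta-12\theta^2/s$ satisfies $|\theta'|\le3|\theta|$. We integrate this against $u^2m$ and apply \eqref{eq:form}. The claim follows from $1/s\le\beta^2$, $21|\theta|\beta^2\le1/4$ and Young's inequality.
\end{proof}

The measure $m$ changes along the iteration, so we shall work in the fixed space $\mathrm L^2(\nu)$. The next lemma, a discrete form of Davies' method of exponential weights \cite{davies}, gives the price for doing so.

\begin{lemma}\label{lem:davies}
Let $z:\Y^2\to\R$ be antisymmetric, let $u\ge0$, and put
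\[
v(y)=\sum_{y'}Q(y,y')\,\e^{z(y,y')-16z(y,y')^2}u(y').
\]
Then $\|v\|_m^2+\frac12\cE(v)\le\|u\|_m^2$.
\end{lemma}

\begin{proof}
Let $\xi$ be $z$ truncated to $[-1/12,1/12]$. Then $\e^{z-16z^2}\le1+\xi-12\xi^2$. For $|z|\le1/12$ this follows from $\log(1+t)\ge t-t^2$, applied to $t=z-12z^2$, which satisfies $|t|\le2|z|$. For $|z|>1/12$ it follows because the left-hand side decreases as $z$ moves away from the interval.

Let $(y,y')$ have the symmetric law $m(y)Q(y,y')$, and abbreviate $v=v(y)$, $v'=v(y')$, $u'=u(y')$. Put $Z=\EE(v-u')^2$ and $I^2=\EE\,\xi^2v^2$. Conditioning on $y'$, and using $0\le Q\le\mathrm{Id}$, we find
\[
Z\ge\|v\|_m^2-\|Qv\|_m^2\ge\cE(v)=\tfrac12\EE(v-v')^2 .
\]
By antisymmetry $\EE\,\xi vv'=0$, so $\EE\,\xi v^2=\EE\,\xi v(v-v')\le I\sqrt{2Z}$. Since $|\xi-12\xi^2|\le2|\xi|$,
\begin{align*}
\|v\|_m^2&\le\EE(1+\xi-12\xi^2)vu'\\
&=\EE\,vu'+\EE(\xi-12\xi^2)v^2+\EE(\xi-12\xi^2)v(u'-v)\\
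&\le\tfrac12(\|v\|_m^2+\|u\|_m^2-Z)+(2+\sqrt2)I\sqrt Z-12I^2 .
\end{align*}
The last two terms add up to at most $Z/4$. Hence $\|v\|_m^2\le\|u\|_m^2-Z/2$.
\end{proof}

\subsection{A delay equation and its Markov chain}\label{sec:delay}

Fix constants $\gamma_0,\gamma_1>0$ such that $\omega(u)=\gamma_0\e^{-\gamma_1u}(1+u)^{-2}$ is a probability density on $(0,\infty)$ with mean $1$. This is possible because the normalised mean varies continuously from $\infty$ to $0$ with $\gamma_1$. Put
\[
a=\min(D,1),\qquad\kappa=(1-a)\dirac_1+a\,\omega(u)\,\rmd u,\qquad\bar\kappa(\rmd u)=\kappa((u,\infty))\,\rmd u\quad(u>0).
\]
Then $\kappa$ has mean $1$ and variance $v_\kappa\le Ca$, and $\bar\kappa$ is a probability measure. Each of the functions $\one_{u<1}$, $\int_u^\infty\omega$, $\omega(u-1)\one_{u>1}$ and $\omega*\omega(u)$ is at most $C\omega(u)$. For the last one, split the convolution at $u/2$. Consequently
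\begin{equation}\label{eq:dom}
\bar\kappa\le(C/a)\,\kappa,\qquad\kappa*\bar\kappa\le(C/a)\,\kappa .
\end{equation}

Let $A=(1-\int\e^{-u}\rmd\kappa)^{-1}\in[1,C]$, and $\chi(t)=1-A(1-\e^t)$ for $t\le0$. Then $\chi(0)=1$, $\int\chi(-u)\,\rmd\kappa(u)=0$ and $|\chi|,|\chi'|\le A$. Write $S=S_{\lambda_s}$ and $g=g_{\lambda_s}$. We look for $\R^\Y$-valued functions $U$ and $G$ with
\begin{equation}\label{eq:delay}
\begin{aligned}
U(t)&=g+\chi(t)(Sg-g)&&\text{for }t\le0,\\
U(t)&=S(G(t)),\qquad G(t)=\int U(t-u)\,\rmd\kappa(u)&&\text{for }t\ge0 .
\end{aligned}
\end{equation}
The two lines agree at $t=0$, because $G(0)=g$. Let $R=5AH$.

\begin{lemma}\label{lem:delay}
The system \eqref{eq:delay} has a unique locally bounded solution. It is $R$-Lipschitz in $t$ for $\|\cdot\|_\infty$. Locally uniformly in $t$, it is continuous in $s\in[0,1]$ and continuously differentiable in $s\in(0,1)$. Moreover, for all integers $n\ge1$,
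\[
\|G(n)-S^ng\|_\infty\le CH\sqrt{an}.
\]
\end{lemma}

\begin{proof}
Consider bounded Borel functions on $[0,T]$ with the norm $\sup_t\e^{-t}\|U(t)\|_\infty$, extended to $t<0$ by the first line of \eqref{eq:delay}. The second line defines a contraction of this space, with ratio $\int\e^{-u}\rmd\kappa<1$. By Lemma \ref{lem:start} the prescribed past is $R$-Lipschitz. The functions whose extension is $R$-Lipschitz therefore form a nonempty closed set, and this set is invariant. The regularity in $s$ follows from the contraction principle with parameters, applied first to $g$ and then to $U$.

The last claim is a variant of the $\sqrt n$-lemma of Chernoff and Miyadera--Oharu \cite{mo}. We show by induction on $j\ge0$ that
\[
\|U(t)-S^{j+1}g\|_\infty\le R\sqrt{(t-j)^2+jv_\kappa},\qquad t\in\R .
\]
If $j=0$ or $t\le0$, the left-hand side is at most $R|t|+jR=R|t-j|$. If the bound holds for $j$, then Jensen's inequality gives, for $t\ge0$,
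\[
\|U(t)-S^{j+2}g\|_\infty\le\|G(t)-S^{j+1}g\|_\infty\le R\sqrt{(t-j-1)^2+(j+1)v_\kappa}.
\]
This completes the induction. The second inequality with $t=j+1=n$ is the claim.
\end{proof}

Fix $s\in(0,1)$. For $t\ge0$ let $r_t,m_t,Q_t,b_t$ be the objects attached to $(\lambda_s,G(t))$. For $t<0$ we give them their values at $t=0$.

A dot denotes the left derivative in $t$. It exists everywhere, by induction on $\lceil t\rceil$: the function $\omega*U$ is continuously differentiable, and $G(t)=(1-a)U(t-1)+a\,\omega*U(t)$. For $t>0$,
\begin{equation}\label{eq:dot}
\begin{gathered}
\dot G(t)=\int\dot U(t-u)\,\rmd\kappa(u),\qquad\dot U(t)=Q_t\dot G(t),\\
r_t=U(t)-G(t)=\int\dot U(t-u)\,\rmd\bar\kappa(u).
\end{gathered}
\end{equation}
In particular $\|r_t\|_\infty\le R$, and $\e^{-R}\nu\le m_t\le\e^R\nu$.

Fix an integer $n\ge\tau$ and a point $y\in\Y$, and put $\nu_y=\nu(\cdot\,|\,\B(y))$. We define a chain that runs backwards in time. Let $t_0=n$, and let the differences $t_{j-1}-t_j$ be independent with law $\kappa$. Let $N$ be the number of $j\ge1$ with $t_j>0$. Let $N'$ be independent of the times, with $\Pr(N'\ge j)=(\tau/(1+\tau))^j$ for $j\ge0$, and put $J=N+N'$. We call $((t_j)_j,N')$ the \emph{clock}. Since $\kappa([1,\infty))\ge c_0$ and $\EE N'=\tau\le n$, we have
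\begin{equation}\label{eq:J}
\EE J^2\le Cn^2 .
\end{equation}
Given the clock, let $(Y_j)$ be the Markov chain with $Y_0\sim\nu_y$ and $Y_j\sim Q_{t_j}(Y_{j-1},\cdot)$.

Now differentiate in $s$. For $t>0$ we have $\partial_sU(t)=b_t+Q_t\partial_sG(t)$. For $t\le0$, the identity $Sg-g=(g-\psi_1)/\tau$ gives $\partial_sU(t)=(1+\chi(t)/\tau)\partial_sg$. The equation of Lemma \ref{lem:start} gives
\[
\partial_sg=\sum_{j\ge1}\Big(\frac\tau{1+\tau}\Big)^jQ_0^{j-1}b_0 .
\]
We iterate the first relation and then insert the other two. As $\partial_sU$ is bounded on $(-\infty,n]$, this yields
\begin{equation}\label{eq:rep}
\nu_y(\partial_sG(n))=\EE\,\Sigma,\qquad\Sigma=\sum_{j=1}^Jw_j\,b_{t_j}(Y_{j-1}).
\end{equation}
Here $w_j=1$ for $j\le N$, and $w_j=1+\chi(t_{N+1})/\tau$ for $j>N$. The weights depend only on the clock, and $|w_j|\le1+A$.

The changes of measure along the chain are measured by
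\[
V=\sum_{j\ge1}\Delta_j^2,\qquad\Delta_j=\big(r_{t_j}(Y_{j-1})-r_{t_j}(Y_j)\big)\one_{j\le N}.
\]
The next lemma bounds $V$ independently of $n$. It is the reason for introducing the delay equation.

\begin{lemma}\label{lem:V}
We have $\EE V\le CH^2/a$, and $\Pr(V>v)\le2\exp(-c_0av/H^2)$ for all $v\ge0$.
\end{lemma}

\begin{proof}
Reveal $Y_0,t_1,Y_1,t_2,\dots$ in this order, and let $\mathcal F_j$ be generated by the variables up to $Y_j$. By \eqref{eq:dot}, the sequence
\[
\dot G(t_0)(Y_0),\ \dot U(t_1)(Y_0),\ \dot G(t_1)(Y_1),\ \dots,\ \dot G(t_N)(Y_N),\ \dot U(t_{N+1})(Y_N),
\]
stopped at its last term, is a martingale bounded by $R$. At any stage, the conditional expectation of the sum of its remaining squared increments is therefore at most $R^2$.

For $t>0$ let $q_t=\int(\dot U(t-u)-\dot G(t))^2\,\rmd\kappa(u)$, a function on $\Y$. For $j\le N$, the number $q_{t_j}(Y_j)$ is the conditional second moment of the increment that follows $\dot G(t_j)(Y_j)$. The formula for $r_t$ in \eqref{eq:dot}, Jensen's inequality and \eqref{eq:dom} give, pointwise on $\Y$,
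\begin{equation}\label{eq:q}
(r_t-\dot G(t))^2\le\frac Ca\,q_t,\qquad\int_{u<t}(r_{t-u}-\dot G(t))^2\,\rmd\kappa(u)\le\frac Ca\,q_t .
\end{equation}
For $1\le j\le N$ write
\begin{align*}
\Delta_j={}&\big(r_{t_j}-\dot G(t_{j-1})\big)(Y_{j-1})+\big(\dot G(t_{j-1})(Y_{j-1})-\dot G(t_j)(Y_j)\big)\\
&+\big(\dot G(t_j)-r_{t_j}\big)(Y_j).
\end{align*}
Up to sign, the middle term is a sum of two martingale increments. By \eqref{eq:q}, the square of the first term has $\mathcal F_{j-1}$-conditional expectation at most $(C/a)q_{t_{j-1}}(Y_{j-1})$, and the square of the last is at most $(C/a)q_{t_j}(Y_j)$. Hence there is $B\le CH^2/a$ such that, for every $j\ge0$,
\[
\EE\Big[\sum_{i>j}\Delta_i^2\,\Big|\,\mathcal F_j\Big]\le B,\qquad\Delta_{j+1}^2\le B .
\]
This bounds $\EE V$.

The tail bound is Khasminskii's argument. Let $l\ge0$ be an integer. When the partial sums of $V$ first exceed $3Bl$, they are at most $3Bl+B$. By Markov's inequality they then exceed $3B(l+1)$ with conditional probability at most $1/2$. So $\Pr(V>3Bl)\le2^{-l}$.
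\end{proof}

\subsection{The square-root bound on the potentials}\label{sec:sqrt}

\begin{proposition}\label{prop:deriv}
For $n\ge\tau$, $y\in\Y$ and $s\in(0,1)$,
\begin{equation}\label{eq:d1}
|\nu_y(\partial_sG(n))|\le C\big\{H\beta\sqrt{n/a}+H^2/(a\theta_0)\big\}.
\end{equation}
If $D>1$, then also
\begin{equation}\label{eq:d2}
|\nu_y(\partial_sG(n))|\le Cn\,s^{c_0/H^2-1}.
\end{equation}
\end{proposition}

\begin{proof}
Condition on the clock, and let $|\theta|\le\theta_0/(1+A)$. Define positive operators by
\[
\mathcal T_ju(y')=\e^{\theta w_jb_{t_j}(y')}\sum_{y''}Q_{t_j}(y',y'')\exp\big\{-4(r_{t_j}(y')-r_{t_j}(y''))^2\one_{j\le N}\big\}\,u(y'').
\]
Let $j\le N$. Multiplication by $\e^{r_{t_j}/2}$ is an isometry from $\mathrm L^2(\nu)$ onto $\mathrm L^2(m_{t_j})$. It conjugates $\mathcal T_j$ to the operator of Lemma \ref{lem:davies}, with $z(y',y'')=(r_{t_j}(y')-r_{t_j}(y''))/2$, followed by multiplication by $\e^{\theta b_{t_j}}$. By Lemmas \ref{lem:source} and \ref{lem:davies}, the norm of $\mathcal T_j$ on $\mathrm L^2(\nu)$ is at most $\e^{C\theta^2\beta^2}$. For $j>N$, the same lemmas with $z=0$ give this bound on the single space $\mathrm L^2(m_0)$. Since $\e^{-R}\nu\le m_0\le\e^R\nu$ and $\nu_y\le\e^H\nu$, we obtain for all $i\ge0$ and $u\ge0$,
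\begin{equation}\label{eq:FK}
\nu_y(\mathcal T_1\cdots\mathcal T_iu)\le\e^{CH+C\theta^2\beta^2i}\,\|u\|_\nu .
\end{equation}

For $i=J$ and $u=1$, the left-hand side is $\EE[\e^{\theta\Sigma-4V}\,|\,\text{clock}]$. We apply Jensen's inequality and then average over the clock. By \eqref{eq:J} and Lemma \ref{lem:V},
\[
\theta\,\EE\Sigma\le4\EE V+CH+C\theta^2\beta^2\EE J\le C(H^2/a+\theta^2\beta^2n).
\]
Choose $\theta$ with the sign of $\EE\Sigma$ and with $|\theta|=\min\{H/(\beta\sqrt{an}),\theta_0/(1+A)\}$. In view of \eqref{eq:rep}, this gives \eqref{eq:d1}.

Now let $D>1$, so that $a=1$. Let $\mathsf A_j=\{\bar m_{t_j}/m_{t_j}>s^{-1/2}\}$, with $\bar m$ as in \eqref{eq:b}. Then $m_{t_j}(\mathsf A_j)\le\sqrt s$, so $\nu(\mathsf A_j)\le\e^R\sqrt s$. By \eqref{eq:b},
\[
|b_{t_j}|\le4s^{-1/2}+s^{-1}\one_{\mathsf A_j}.
\]
Put $v=\log(1/s)/32$. From \eqref{eq:FK} with $\theta=0$, $i=j-1$ and $u=\one_{\mathsf A_j}$ we get
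\[
\Pr(Y_{j-1}\in\mathsf A_j,\ V\le v\,|\,\text{clock})\le\min\{1,\e^{4v+CH}s^{1/4}\}\le(\e^{CH}s^{1/8})^{1/H}\le Cs^{1/(8H)}.
\]
On the other hand, $\EE[J\one_{V>v}]\le Cn\,s^{c_0/H^2}$ by Cauchy--Schwarz, \eqref{eq:J} and Lemma \ref{lem:V}. Therefore
\[
\EE|\Sigma|\le Cn\big(s^{-1/2}+s^{1/(8H)-1}+s^{c_0/H^2-1}\big),
\]
which gives \eqref{eq:d2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
If $nD\le1$, then (P3) gives the bound $2(n+1)D\le2D+2\sqrt{nD}$. So assume $nD>1$. Then $\tau H=K+H\le K+H\sqrt{nD}$, so that errors of order $\tau H$ are admissible. By Lemma \ref{lem:start}, nonexpansiveness and $\|\psi_1-\hat\psi_1\|_\infty\le2D$,
\begin{equation}\label{eq:ends}
\|\psi_{n+1}-S_{\dirac_0}^ng_{\dirac_0}\|_\infty\le5\tau H,\qquad\|\hat\psi_{n+1}-S_{\dirac_1}^ng_{\dirac_1}\|_\infty\le5\tau H+2D .
\end{equation}
If $n\le\tau$, then $\|S_\lambda^ng_\lambda-\psi_1\|_\infty\le10\tau H$ for every $\lambda$, and we are done. So assume also $n>\tau$.

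We claim that along each path, and for each $y\in\Y$,
\begin{equation}\label{eq:length}
\int_0^1|\nu_y(\partial_sG(n))|\,\rmd s\le CH^3\sqrt{nD}.
\end{equation}
If $D\le1$, then \eqref{eq:d1} bounds the integrand by $C(H\sqrt{nD}+H^2)$, which suffices. If $D>1$, then \eqref{eq:d1} bounds it by $C(H\sqrt{nD/s}+H^2D/s)$. Given $\ell>0$, we use this bound for $s\ge\e^{-\ell}$, and \eqref{eq:d2} for $s<\e^{-\ell}$. The integral is at most
\[
C\big(H\sqrt{nD}+H^2D\ell+nH^2\e^{-c_0\ell/H^2}\big)\le C\big(H\sqrt{nD}+H^2D\ell+nH^4/\ell\big).
\]
Taking $\ell=H\sqrt{n/D}$ proves \eqref{eq:length}.

The vector $G(n)$ depends on $s$ only through $\lambda_s$, and our paths join $\dirac_0$ to $\dirac_1$. Combining \eqref{eq:length}, Lemma \ref{lem:delay} and \eqref{eq:ends}, and using $a\le D$, we get
\[
|\nu_y(\psi_{n+1}-\hat\psi_{n+1})|\le C(K+H^3\sqrt{nD}).
\]
By (P2), the average on the left differs from $(\psi_{n+1}-\hat\psi_{n+1})(y)$ by at most $2K$.
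\end{proof}

We return to compact spaces and general $\eps$. Let $\mu,\hat\mu$ on $\X^2$ and $\nu,\hat\nu$ on $\Y^2$ be given by Definition \ref{def:pert}. On $\supp\mu\times\supp\nu$, with points $((x,\hat x),(y,\hat y))$, consider the two costs $c=c(x,y)$ and $\hat c=c(\hat x,\hat y)$. They differ by at most $2L\delta$. We call $(\mu,\nu,c)$ and $(\hat\mu,\hat\nu,\hat c)$ the \emph{lifted problems}. Their potentials are $\varphi_n(x),\psi_n(y)$ and $\hat\varphi_n(\hat x),\hat\psi_n(\hat y)$, and their iterates project to $\PP^n_\eps$ and $\hat\PP^n_\eps$.

\begin{proof}[Proof of Theorem \ref{thm:pot}]
Let $\psi_n'$ be the potentials for $(\mu,\nu,\hat c)$. By (P3), $|\psi'_n(y,\hat y)-\hat\psi_n(\hat y)|\le2n\eps\eta$.

Split $\supp\mu$ and $\supp\nu$ into finitely many Borel cells of diameter at most $\gamma\le\rho$, and discard the null cells. Choose a point in each cell, and replace $c$ and $\hat c$ by their values at these points. By (P3), this changes $\psi_n$ and $\psi_n'$ by at most $4nL\gamma$. After division by $\eps$, the resulting finite problems satisfy the assumptions of Theorem \ref{thm:finite} with
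\[
D=2L\delta/\eps,\qquad K_0=2L\rho/\eps,\qquad H=H(\rho).
\]
Indeed, for a cell with chosen point $(x,\hat x)$, take for $\B$ the cells that meet $\bar B(x,\rho)\times\X$, and proceed likewise on $\Y^2$. Letting $\gamma\to0$, we obtain for all $n\ge0$ and $\nu$-almost all $(y,\hat y)$,
\begin{equation}\label{eq:lifted}
|\psi_n(y)-\hat\psi_n(\hat y)|\le C\big\{L\rho+H(\rho)^3\sqrt{L\delta n\eps}+\eta n\eps\big\}.
\end{equation}
Write the integrals defining $\varphi_{n+1}(x)$ and $\hat\varphi_{n+1}(x)$ against $\nu$ and $\hat\nu$. This bounds $\|\varphi_{n+1}-\hat\varphi_{n+1}\|_\infty$ by the right-hand side of \eqref{eq:lifted} plus $L\delta+\eps\eta$. In the same way, using (P2),
\[
\|\psi_{n+1}-\hat\psi_{n+1}\|_\infty\le\|\varphi_{n+1}-\hat\varphi_{n+1}\|_\infty+2L\delta+\eps\eta .\qedhere
\]
\end{proof}

\subsection{From potentials to couplings}\label{sec:couplings}

The next estimate is uniform in $n$ and $\eps$, and holds for every Lipschitz cost.

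\begin{proposition}\label{prop:KL}
In the setting of Theorem \ref{thm:pot}, for every $n\ge0$ there is $\QQ\in\Pens(\X\times\Y)$ with $\QQ_0=\pi_0$ such that
\begin{align*}
\W_1(\QQ,\hat\PP_\eps^{2n+1})&\le2\delta+3\eta(\diam_\X+\diam_\Y),\\
\eps\KL(\QQ\,|\,\PP_\eps^{2n+1})&\le C\big\{L\rho+H(\rho)^3\sqrt{LM\delta}+M\eta\big\},
\end{align*}
where $C$ is universal. The same holds for the iterates of index $2n+2$, with $\QQ_1=\pi_1$ in place of $\QQ_0=\pi_0$.
\end{proposition}

\begin{proof}
Let $P$ and $\hat P$ be the iterates of index $2n+1$ of the lifted problems. Let $\tilde P$ have first marginal $\mu$ and conditional laws proportional to $\e^{(\hat\psi_n(\hat y)-\hat c)/\eps}\nu$. The density of $\tilde P$ with respect to $\hat P$ lies in $[\e^{-3\eta},\e^{3\eta}]$, so $\|\tilde P-\hat P\|_\TV\le6\eta$. Let $\QQ$ be the law of $(x,y)$ under $\tilde P$. Then $\QQ_0=\pi_0$, and the Wasserstein bound follows.

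Put $\Psi(y,\hat y)=\psi_n(y)-\hat\psi_n(\hat y)$. Up to a function of $(x,\hat x)$, we have $\eps\log(\rmd P/\rmd\tilde P)=\Psi+\hat c-c$. Since $P_0=\tilde P_0$,
\begin{align*}
\eps\KL(\QQ\,|\,\PP^{2n+1}_\eps)&\le\eps\KL(\tilde P|P)+\eps\KL(P|\tilde P)=\int(\Psi+\hat c-c)\,\rmd(P-\tilde P)\\
&\le\tfrac12\osc(\Psi)\,\|P_1-\tilde P_1\|_\TV+4L\delta .
\end{align*}
For $n=0$ we have $\Psi=0$. For $n\ge1$ put $t=n\eps$. Lemma \ref{lem:rate} for the two lifted problems, together with $\|\nu-\hat\nu\|_\TV\le2\eta$, gives
\[
\|P_1-\tilde P_1\|_\TV\le4\min(1,M/t)+8\eta .
\]
We have $\frac12\osc\Psi\le M$ by (P2), and $|\Psi|$ is bounded by \eqref{eq:lifted}. Hence
\[
\tfrac12\osc(\Psi)\|P_1-\tilde P_1\|_\TV\le C\big\{L\rho+H(\rho)^3\sqrt{L\delta t}+\eta t\big\}\min(1,M/t)+8M\eta .
\]
The right-hand side is largest at $t=M$, which gives the claim. For even iterates, exchange the variables and use the bound of Theorem \ref{thm:pot} on $\varphi_{n+1}-\hat\varphi_{n+1}$.
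\end{proof}

It remains to turn $\eps\KL$ into a Wasserstein distance without losing a power of $\eps$. When $\eps=0$, the part of $\eps\KL$ is played by the duality gap. Its use goes back at least to \cite{lin} for smooth potentials, and \cite{ford,ww} exploit the integrated regularity of general convex potentials. The following inequality is an entropic version of that idea.

\begin{proposition}\label{prop:transport}
Assume \textbf{A0}. Let $\varsigma$ be a nonzero finite measure on $\Y$. Let $\PP(\rmd x,\rmd y)=\pi_0(\rmd x)p_x(\rmd y)$, where $p_x$ is the probability measure proportional to $\e^{-c(x,y)/\eps}\varsigma(\rmd y)$. Then every $\QQ\in\Pens(\X\times\Y)$ with $\QQ_0=\pi_0$ satisfies
\[
\W_1(\QQ,\PP)\le C\sqrt{\eps\KL(\QQ|\PP)},
\]
where $C$ depends only on $\X,\Y,c,\Lambda$.
\end{proposition}

\begin{proof}
The functions $F_y(x)=\Lambda|x|^2/2-c(x,y)$ are convex on $\R^d$. So is
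\[
\Phi(x)=\eps\log\int\e^{F_y(x)/\eps}\,\rmd\varsigma(y).
\]
Its gradient is $\int\nabla F_y(x)\,\rmd p_x(y)$, which is bounded on bounded sets, uniformly in $\eps$ and $\varsigma$. For $\zeta\in(0,1]$ and a coordinate vector $\mathbf e_i$, let
\[
B_i(x)=\Phi(x+\zeta\mathbf e_i)+\Phi(x-\zeta\mathbf e_i)-2\Phi(x)\ge0 .
\]
The integral of $B_i$ over a segment parallel to $\mathbf e_i$, with end points $x^-$ and $x^+$, equals
\[
\int_{-\zeta}^\zeta(\zeta-|u|)\big(\partial_i\Phi(x^++u\mathbf e_i)-\partial_i\Phi(x^-+u\mathbf e_i)\big)\,\rmd u .
\]
Integrating over a cube that contains $\X$, and using the density bound, gives $\pi_0(B_i)\le C\zeta^2$.

We may assume $\KL(\QQ|\PP)<\infty$, and write $\QQ(\rmd x,\rmd y)=\pi_0(\rmd x)q_x(\rmd y)$. Fix $x\in\X$, and put $\xi(y)=\nabla F_y(x)-\nabla\Phi(x)$ and $Z=\zeta\xi_i/\eps$. Convexity of $F_y$ gives
\[
\eps\log p_x(\e^{\pm Z})\le\Phi(x\pm\zeta\mathbf e_i)-\Phi(x)\mp\zeta\partial_i\Phi(x)\le B_i(x).
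\]
The last step holds because the two middle expressions are nonnegative and add up to $B_i(x)$. We claim that
\begin{equation}\label{eq:young}
\int|Z|\,\rmd|q_x-p_x|\le\KL(q_x|p_x)+4B_i(x)/\eps .
\end{equation}
Suppose first that $B_i(x)\le\eps$, and let $u=\rmd q_x/\rmd p_x$. Young's inequality gives
\[
|Z|\,|u-1|\le(u\log u-u+1)+2(\cosh Z-1).
\]
We integrate against $p_x$ and use $2(\e^t-1)\le4t$ on $[0,1]$. Suppose next that $B_i(x)>\eps$. Then $\log p_x(\e^{|Z|})\le\log2+B_i(x)/\eps\le2B_i(x)/\eps$. The variational formula for the entropy bounds $q_x(|Z|)+p_x(|Z|)$ by the right-hand side of \eqref{eq:young}. This proves the claim.

By \textbf{A0}, $\dist(y,y')\le\Lambda(|\xi(y)|+|\xi(y')|)$. A coupling that leaves the common mass of $q_x$ and $p_x$ in place shows that $\W_1(q_x,p_x)\le\Lambda\int|\xi|\,\rmd|q_x-p_x|$. We sum \eqref{eq:young} over $i$ and integrate in $x$:
\[
\W_1(\QQ,\PP)\le C\{\eps\KL(\QQ|\PP)/\zeta+\zeta\}.
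\]
If $\eps\KL(\QQ|\PP)\le1$, we optimise over $\zeta$. Otherwise we use $\W_1\le\diam_\X+\diam_\Y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\Omega=\rho+H(\rho)^3\sqrt\delta+\eta$. We may assume $\Omega\le1$. An odd iterate has the form required in Proposition \ref{prop:transport}. With $\QQ$ from Proposition \ref{prop:KL},
\[
\W_1(\PP^n_\eps,\hat\PP^n_\eps)\le\W_1(\PP^n_\eps,\QQ)+\W_1(\QQ,\hat\PP^n_\eps)\le C\sqrt\Omega+C(\delta+\eta)\le C\sqrt\Omega .
\]
For even iterates, exchange the variables.
\end{proof}

\subsection{The corollaries and the lower bound}\label{sec:rest}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
We have $H(\rho)\le C\log(1/\rho)$ for $\rho\le1/2$, so (a) is Theorem \ref{thm:main} with $\rho=\delta$. Since $\mathbf D\le\diam_\X+\diam_\Y$, we may assume below that $w$ is small and $N$ is large. We drop the index $i$.

(b) Put $\delta=w^{2/(2k+3)}$ and $\eta=2w/(\alpha\delta^{k+1})=2\sqrt\delta/\alpha\le1$. Let $\gamma$ be an optimal coupling for $\W_1(\pi,\hat\pi)$. Its restriction $\gamma'$ to $\{\dist>\delta\}$ has mass at most $w/\delta$. For $z\in\supp\pi$ we thus have $\hat\pi(\bar B(z,2\delta))\ge\alpha\delta^k-w/\delta\ge\alpha\delta^k/2$. The measure
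\[
\tilde\gamma=\gamma-\gamma'+\gamma_0'(\rmd z)\,\hat\pi(\rmd\hat z\,|\,\bar B(z,2\delta))+\gamma_1'(\rmd\hat z)\,\pi(\rmd z\,|\,\bar B(\hat z,2\delta))
\]
lives on $\{\dist\le2\delta\}$. Its marginals are $f\pi$ and $\hat f\hat\pi$, with $1\le f,\hat f\le1+\eta$. The measures $\mu=\tilde\gamma/f(z)$ and $\hat\mu=\tilde\gamma/\hat f(\hat z)$ show that $\hat\pi$ is a $(2\delta,\eta)$-perturbation of $\pi$. Apply Theorem \ref{thm:main} with $\rho=2\delta$.

(c) Put $\delta=N^{-1/(k+1)}$. Take a maximal subset of $\supp\pi$ with pairwise distances greater than $\delta$, and let $(\mathsf V_j)$ be its Voronoi partition of $\supp\pi$. Each cell has diameter at most $2\delta$ and mass at least $\alpha(\delta/2)^k$. Let $\eta=C\sqrt{\delta\log N}$ with $C$ large. By the multiplicative Chernoff bound and a union bound, $|\log(\hat\pi(\mathsf V_j)/\pi(\mathsf V_j))|\le\eta$ for all $j$, with probability at least $1-1/(2N)$. Let $\mu$ and $\hat\mu$ be the mixtures of the measures $\pi(\cdot|\mathsf V_j)\otimes\hat\pi(\cdot|\mathsf V_j)$ with weights $\pi(\mathsf V_j)$ and $\hat\pi(\mathsf V_j)$. They show that $\hat\pi$ is a $(2\delta,\eta)$-perturbation of $\pi$, and we conclude as in (b).
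\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
We begin with a compactness statement. Suppose that $\eps_j\to0$, that $n_j\eps_j\to\infty$, and that a sequence of pairs of marginals converges weakly to $(\pi_0,\pi_1)$. By (P2), along a subsequence and up to opposite additive constants, the potentials of index $n_j$ converge uniformly to some $(\varphi,\psi)$. By Lemma \ref{lem:rate}, we may assume that the iterates of index $2n_j$ converge weakly to a coupling $\PP$ of $\pi_0$ and $\pi_1$. We have $\varphi+\psi\le c$ on $\supp\pi_0\times\supp\pi_1$, since otherwise the mass of the iterates would diverge. For $\gamma>0$, the mass that they give to the open set $\{\varphi+\psi<c-\gamma\}$ tends to $0$. Hence $\varphi+\psi=c$ holds $\PP$-almost surely, and $(\varphi,\psi)$ is a Kantorovich pair.

Assume uniqueness. Take any sequences $\eps_j$, $n_j$ and any $(\delta_j,\eta_j)$-perturbations with $(\delta_j,\eta_j)\to0$. These perturbations converge in $\W_1$. It suffices to find a subsequence along which the oscillation tends to $0$, so we may assume that one of three cases occurs. If $n_j\eps_j$ is bounded, we apply Theorem \ref{thm:pot} and then let $\rho\to0$. If $\eps_j$ is bounded below, we apply the Hilbert metric estimate of \cite{ddd}, which in our notation gives, for all $n$,
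\[
\osc(\varphi_n-\hat\varphi_n)\le8L\,\e^{10\|c\|_\infty/\eps}\{\W_1(\pi_0,\hat\pi_0)+\W_1(\pi_1,\hat\pi_1)\}.
\]
If $\eps_j\to0$ and $n_j\eps_j\to\infty$, we apply the compactness statement to the perturbed and to the unperturbed potentials.

Conversely, assume that $\Theta\to0$. Choose $\eps_j\to0$ and $n_j\eps_j\to\infty$ along which the unperturbed potentials converge, up to constants, to a Kantorovich pair $(\varphi,\psi)$. Let $(\varphi',\psi')$ be any Kantorovich pair, normalised so that $u=\varphi'-\varphi$ has $\pi_0(u)=0$. For small $\gamma>0$ let $\hat\pi_0=(1+\gamma u)\pi_0$ and $\hat\pi_1=\pi_1$. Along a subsequence, the perturbed potentials converge, up to constants, to a Kantorovich pair $(\hat\varphi,\hat\psi)$ for $(\hat\pi_0,\pi_1)$. The two dual problems have the same constraints. Comparing $(\hat\varphi,\hat\psi)$ with $(\varphi',\psi')$ in both gives $\pi_0(u\hat\varphi)\ge\pi_0(u\varphi')$. Thus
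\[
\pi_0(u^2)\le\pi_0(u(\hat\varphi-\varphi))\le\|u\|_\infty\,\Theta(0,2\gamma\|u\|_\infty).
\]
Letting $\gamma\to0$ gives $\varphi'=\varphi$ on $\supp\pi_0$. Then $\psi'=\psi$ as well, because a Kantorovich pair satisfies $\psi=\min_{x\in\supp\pi_0}\{c(x,\cdot)-\varphi(x)\}$ on $\supp\pi_1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Here $M=2\ell$. By Lemma \ref{lem:rate}, the second marginal of $\hat\PP=\hat\PP^{2n-1}_\eps$ differs from $\hat\pi_1$ by at most $1/(4N)$ on every set. Let $z\in[\delta/2,\ell-\delta]$ and $z'=z+\delta/2$. Then
\[
\hat\PP(x<z,\ y>z')\ge\frac z\ell-\frac{z'-\delta}\ell-\frac1{4N}=\frac1{4N}.
\]
Since $\hat\varphi_n$ is $1$-Lipschitz, on this event we have
\[
\hat\varphi_n(x)-c(x,y)\le\{\hat\varphi_n(z)-\hat\varphi_n(z')-\delta/2\}+\hat\varphi_n(z')-c(z',y).
\]
By the definition of $\hat\varphi_n(z')$, the probability of the event is therefore at most $\exp\{(\hat\varphi_n(z)-\hat\varphi_n(z')-\delta/2)/\eps\}$. Hence
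\[
\hat\varphi_n(z)-\hat\varphi_n(z')\ge\delta/2-\eps\log(4N)\ge\delta/4 .
\]
Summing over $z=j\delta/2$, $1\le j\le2N-2$, gives $\hat\varphi_n(\delta/2)-\hat\varphi_n(\ell-\delta/2)\ge\ell/4$. By symmetry, $\varphi_n(\delta/2)=\varphi_n(\ell-\delta/2)$. So $\|\varphi_n-\hat\varphi_n\|_\infty\ge\ell/8$. Finally $n\eps\le9N^2\delta$, that is, $\sqrt{\delta n\eps}\le3\ell$.
\end{proof}

\end{document}
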